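# Proving Data Reconstruction Hardness with One Dormant Hidden Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiparty training of a generative adversarial network (GAN) is cheaper when the generator is left public. Nguyen, Ren, Nie and Trieu (PoPETs 2025) support this design with a hardness theorem: if the discriminator has two private linear layers and its learning rate is small enough, the training point cannot be reconstructed from a generator update. Their argument combines spectral factorizations, a root-finding step and a volume estimate. We prove the theorem in a few lines. A hidden unit with outgoing weight zero is invisible before a gradient step, and its incoming weights can be chosen to produce any prescribed discriminator after the step. Every generator update is therefore consistent with a whole half-space of data points. The proof covers all widths, input dimensions and learning rates. A second unit handles an attacker who also knows the previous discriminator, when the width and dimension are at least two.

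**Keywords:** secure machine learning, minimax training, multiparty computation, data reconstruction

## 1 Introduction

**Background.** Multiparty computation (MPC) lets several data holders train a GAN without showing their data to the computing servers, but it is expensive. Nguyen et al. [6] reduce the cost by keeping only the discriminator, or part of it, under MPC. The servers then see the generator updates, which depend on the authentic data through the discriminator.

The main theorem of [6], its Proposition 2, addresses this leakage. It concerns a discriminator

$$D(x)=\sigma(a^TBx),\qquad a\in\mathbb R^l,\quad B\in\mathbb R^{l\times d},$$

with $a$ and $B$ private. It states that, for every attainable generator update, $(\epsilon,\delta)$-reconstruction hardness holds if the discriminator learning rate satisfies

$$\alpha\le C\epsilon^{-1}\delta^{1/d}, \tag{1}$$

where $C$ is an absolute constant. The strategy in [6] is to show that many data points explain the same observation. Almost all the work goes into showing that suitable private weights exist. We keep the strategy and ask:

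*Can these private weights simply be written down?*

**Problem formulation.** We use the setting of that theorem.

*Training protocol:* The discriminator takes one gradient step on one authentic point $x\in\mathbb R^d$. The public generator is then updated against the new discriminator. We call the private input $(a,B,x)$ an *instance*.

*Threat model:* A semi-honest server knows the public parameters and observes a *view*, which is a deterministic function of the instance. As in [6], it has no prior information on the private weights, and the data range over $\mathbb R^d$.

*Reconstruction hardness:* An algorithm *succeeds* on $(a,B,x)$ if, given the view, it outputs $\hat x$ with $\|\hat x-x\|\le\epsilon$. Definition 1.1 of [6] rules out efficient algorithms that succeed with probability at least $1-\delta$. The proof there aims at the bound $\delta$ on the success probability. We cover both thresholds and drop the efficiency requirement.

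**Definition 1.1.** Let $\epsilon>0$ and $0<\delta<1$. A view is *$(\epsilon,\delta)$-hard* if every instance belongs to a finite list of instances, all with the same view, such that every algorithm succeeds on a uniformly random member of the list with probability less than $\min\{\delta,1-\delta\}$. Algorithms may be randomized and computationally unbounded.

In particular, whatever value is observed, each algorithm has success probability below both thresholds on some instance producing that value. Some such quantification over instances is unavoidable, because on a single fixed instance a constant algorithm succeeds.

**Contributions.**

1. We prove Proposition 2 of [6] for all $l,d\ge1$, without condition (1), from one explicit hidden unit. The whole proof consists of Lemma 1 and Propositions 1 and 2.
2. The argument in [6] grants the attacker more than the statement does, namely the previous discriminator and the coefficient of the gradient step. We handle this attacker with one more unit, for $l,d\ge2$ (Sec. 4.4). The restrictions in that section are necessary (Sec. 5).
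3. We show that an intermediate claim of the original argument is incorrect (Sec. 4.5). Our proof does not use it.

**Difference from standard privacy.** These results say that the observation leaves the data ambiguous. They do not give differential privacy or simulation-based security.

**Notations.** The norm is Euclidean and $\sigma(s)=1/(1+e^{-s})$. We fix an arbitrary iteration $t$. Unprimed quantities refer to time $t-1$ and primed ones to time $t$. A star marks the true instance when it must be distinguished from a constructed one.

## 2 Related Work

### 2.1 Reconstruction and Ambiguity

Public weights and gradients often allow training inputs to be recovered [2]. The closest work to ours is [6], which contains the only earlier argument for this theorem that we know.

Alternative explanations of an observation have also been used elsewhere. Refael et al. [8] construct alternative training sets, arbitrarily far from the true one, for two-layer networks at a KKT point when the data do not span the input space. Shen et al. [9] observe that the KKT equations of a two-layer linear network determine only a weighted sum of the samples. In both works the weights are known and there are many samples, whereas here there is one sample and the weights are hidden. Kong et al. [3] use forged training runs to contest membership claims.

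The passage from well-separated alternatives to a bound on every attacker is the standard packing argument. See [5] for its use in reconstruction, and [1] for the role of the attacker's prior.

### 2.2 Units with Zero Outgoing Weight

Adding a unit with zero outgoing weight is a familiar way to grow a network without changing its function; see, for example, [4]. Wang [10, Sec. 4.2] studies how such additions change the response to the next gradient step. The normalization in our Lemma 1 is that of the symmetric rank-one secant formula [7, Sec. 6.2], in which $rr^T/(r^Tx)$ maps $x$ to $r$. Our contribution is to use these devices to prove the hardness theorem. No outside result is needed below.

## 3 Learning Architecture and Proposed Construction

### 3.1 The Discriminator Step

Put $w=B^Ta$ and $s=w^Tx$, so that $D(x)=\sigma(s)$. The gradients of $s$ with respect to $a$ and $B$ are $Bx$ and $ax^T$. A gradient step therefore has the form

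$$a'=a+cBx,\qquad B'=B+c\,ax^T,\qquad c=h(s), \tag{2}$$

where the public function $h$ is determined by the loss and the learning rate $\alpha>0$. The new discriminator is $D'(y)=\sigma(w'^Ty)$, with $w'=B'^Ta'$.

Four versions of $h$ occur in [6]:

| Place in [6] | $h(s)$ |
|---|---|
| Figure 3, authentic-data term | $\alpha(1-\sigma(s))$ |
| Eq. (2) | $-\alpha(1-\sigma(s))$ |
| Eqs. (10)–(11) | $\alpha\sigma(s)(1-\sigma(s))$ |
| Eq. (13), where $c$ is a known parameter | a positive constant |

To cover all four, we assume only that **$h$ is everywhere positive or everywhere negative**.

Let $b_i^T$ be row $i$ of $B$. We call $(a_i,b_i)$ a *unit* and $a_ib_i$ its *contribution*, since $w=\sum_i a_ib_i$. The step (2) acts on each unit by

$$(a_i,\ b_i)\ \longmapsto\ (a_i+c\,b_i^Tx,\ \ b_i+c\,a_ix). \tag{3}$$

The unit $(0,0)$ is fixed by this map. In our constructions, every unit not mentioned is $(0,0)$.

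### 3.2 The Dormant Unit

**Lemma 1.** *Suppose $r\in\mathbb R^d$ satisfies $c\,r^Tx>0$, and let $\mu=\sqrt{c\,r^Tx}$. The unit $(0,r/\mu)$ contributes $0$ before the step and $r$ after it.*

*Proof.* By (3), $(0,\ r/\mu)\mapsto(c\,r^Tx/\mu,\ r/\mu)=(\mu,\ r/\mu)$. □

We call this the *dormant unit for $r$*. Inserting it does not change $w$, so it does not change $c$.

## 4 Reconstruction Hardness

We first specify the views and reduce hardness to an unboundedness statement. We then prove the main theorem, extend it to stronger attackers, and compare it with the original argument.

### 4.1 Threat Model

The view in the statement of [6, Proposition 2] is the generator update

$$\Delta\theta_G=\beta\,(1-D'(\tilde x))^{-1}\,\nabla_xD'(\tilde x)\,\nabla_\theta G(\tilde z),\qquad \tilde x=G(\tilde z),$$

where the rate $\beta$, the generator $G$ and the noise $\tilde z$ are public and fixed. We use only the fact that it depends on the instance through the function $D'$. Thus **instances with the same $w'$ produce the same $\Delta\theta_G$.** In Sec. 4.4 we also reveal $w$ and $c$.

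A point $x$ is a *candidate* for an observed value of a view if some instance $(a,B,x)$ produces that value.

### 4.2 Connection between Candidates and Hardness

**Proposition 1.** *If every attained value of a view has an unbounded set of candidates, then the view is $(\epsilon,\delta)$-hard for all $\epsilon>0$ and $0<\delta<1$.*

*Proof.* Fix an integer $N>1/\min\{\delta,1-\delta\}$. Starting from the given instance, choose $N$ instances with the same view whose data norms increase by more than $2\epsilon$ each time. An algorithm has the same output distribution on all of them, and any output is within $\epsilon$ of at most one of their data points. Its average success probability is therefore at most $1/N$. □

### 4.3 Privacy under a Public Generator

The next proposition contains the main theorem of [6].

**Proposition 2.** *Let $D(x)=\sigma(a^TBx)$ with $a$ and $B$ private. For all $l,d\ge1$, every learning rate $\alpha>0$, and all $\epsilon>0$ and $0<\delta<1$, the view $w'$ is $(\epsilon,\delta)$-hard. Hence so is the generator update $\Delta\theta_G$.*

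*Proof.* If $w'=0$, every $x$ is a candidate: take $a=0$ and $B=0$.

Otherwise, let $x$ be any point of the open half-space $h(0)\,w'^Tx>0$. Let the network consist of the dormant unit for $w'$, formed with $c=h(0)$. This network has $w=0$, so its step coefficient is indeed $h(0)$. By Lemma 1, the step produces $w'$, so $x$ is a candidate.

In both cases the candidates form an unbounded set, and Proposition 1 applies. □

**Remarks.** The final step in [6] considers an attacker who guesses uniformly among alternatives, with the true point $x^*$ held fixed. This reading is covered too: a uniform guess from the list in Proposition 1 is within $\epsilon$ of $x^*$ with probability $1/N<\delta$.

The construction also works for bounded data. Suppose the data lie in the ball of radius $R$ about the origin. Draw $x$ uniformly from a half-ball of candidates, with the weights above. The view is constant, so by comparing volumes every attacker succeeds with probability at most $2(\epsilon/R)^d\le(2\epsilon/R)^d$. For the radius

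$$R=\frac{4}{(1+\sqrt2)\,\alpha} \tag{4}$$

used in [6], this is at most $\delta$ under (1) with $C=2/(1+\sqrt2)$.

### 4.4 Privacy when the Previous Discriminator Is Known

We now give the attacker both $w$ and $w'$. One unit carries $w$, and a dormant unit supplies whatever is missing after the step.

**Proposition 3.** *Let $l,d\ge2$. Every pair $(w,w')$ has an unbounded set of candidates. Hence the view $(w,w')$ is $(\epsilon,\delta)$-hard for every learning rate and all $\epsilon>0$ and $0<\delta<1$.*

*Proof.* If $w=0$, use the instances in the proof of Proposition 2.

Suppose $w\ne0$. Fix a number $s$ with $h(s)s<0$, and put $c=h(s)$ and $\lambda=\sqrt{-cs/2}$. Let $x$ lie on the hyperplane $w^Tx=s$. Since $cs=-2\lambda^2$, the map (3) gives

$$(\lambda,\ w/\lambda)\ \longmapsto\ (-\lambda,\ \ w/\lambda+c\lambda x).$$

This unit contributes $w$ before the step and $-w-c\lambda^2x$ after it. The missing part of $w'$ is $r=w'+w+c\lambda^2x$, and

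$$c\,r^Tx=c\,(w+w')^Tx+c^2\lambda^2\|x\|^2$$

is positive once $\|x\|$ is large enough. For every such $x$, adding the dormant unit for $r$ gives an instance with view $(w,w')$. The hyperplane contains arbitrarily long vectors because $d\ge2$. □

The argument in [6] treats $c$ as a known number that is shared by all alternatives. That is Proposition 3 with $h$ constant.

One can demand more than [6] does, by revealing $c$ and requiring each alternative to reproduce it through the sigmoid. For this refinement and the later examples, we expand $w'=B'^Ta'$:

$$g:=\frac{w'-w}{c}=B^TBx+(\|a\|^2+cs)\,x. \tag{5}$$

Taking the inner product with $x$ gives

$$g^Tx=\|Bx\|^2+\|a\|^2\|x\|^2+cs\|x\|^2\ \ge\ |s|\,\|x\|\,\bigl(2-|c|\,\|x\|\bigr), \tag{6}$$

because $\|Bx\|^2+\|a\|^2\|x\|^2\ge2\|a\|\|Bx\|\|x\|\ge2|s|\|x\|$.

**Proposition 4.** *Let $h=\alpha\sigma(1-\sigma)$ and $l,d\ge2$. The view $(w,w',c)$ of any instance with $x^*\ne0$ has an unbounded set of candidates.*

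*Proof.* Let $s^*=w^Tx^*$. If $w=0$, then $c=h(0)$, as in the instances of Proposition 2. If $s^*\ne0$, take $s=-|s^*|$ in the proof of Proposition 3. This preserves $c$ because $h$ is even.

In the remaining case $w\ne0$ and $s^*=0$. Then $a^*\ne0$, so the equality in (6) gives $g^Tx^*>0$. Take $x=nx^*$ for any $n\ge1$. Since $w^Tx=0$, the coefficient $c$ is unchanged. The unit $(\lambda,w/\lambda)$ contributes $w$ before the step and $w+c\lambda^2x$ after it. The missing part $r=c(g-\lambda^2x)$ satisfies $c\,r^Tx>0$ for small $\lambda>0$. Add the dormant unit for $r$. □

### 4.5 Relation between Our Proof and the Original

The argument in [6] solves (5), together with $w=B^Ta$, for the weights. It chooses a positive definite matrix by its eigendecomposition and rescales it by solving a quadratic inequality. It then extracts $B$ as a matrix square root, obtains $a$ from a pseudoinverse, and reconciles the norm of $a$ by the intermediate value theorem. A radius estimate and a volume ratio finish the argument. In our proof the weights are given by a formula and checked by substitution in (3).

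The original argument also asserts that every point of the ball of radius (4) about the origin solves the system for some weights. This is not so. There $0<c\le\alpha/4$, so $c\|x\|<2$ throughout the ball, and (6) forces $g^Tx\ge0$ for each solution in it. Whenever $g\ne0$, an open half of the ball contains no solution. The theorem as stated in [6] is nevertheless true, by Proposition 2.

## 5 An Extremal Example

Proposition 2 has no exceptional cases. One example shows that the restrictions in Sec. 4.4 cannot be removed. The data point $x^*=0$ leaves the weights unchanged, so it gives $w'=w$ and $c=h(0)$. We ask which other data points can give $w'=w$.

**Proposition 5.** *Let $h=\alpha\sigma(1-\sigma)$, and consider an instance with $x\ne0$ and $w'=w\ne0$. Then $c\ne h(0)$ and $\|x\|\ge8/\alpha$. If $\|w\|\ge\alpha$, then also $l,d\ge2$.*

*Proof.* Here $g=0$ and $a\ne0$, so the equality in (6) forces $s<0$. Hence $0<c<h(0)=\alpha/4$. The inequality in (6) then gives $\|x\|\ge2/c\ge8/\alpha$.

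Now suppose $\|w\|\ge\alpha$ and $\min\{l,d\}=1$, and regard $B$ as a vector. We claim that $\|Bx\|=\|B\|\|x\|$. This is clear for $d=1$. For $l=1$, the equation $a_1'(b_1+ca_1x)=a_1b_1\ne0$ shows that $x$ is parallel to $b_1$, which gives the claim. Dividing the equality in (6) by $\|x\|^2$, and using $|cs|\le\alpha|s|e^{-|s|}\le\alpha$, we obtain the contradiction

$$0=\|B\|^2+\|a\|^2+cs\ \ge\ 2\|w\|-\alpha\ >\ 0.\qquad\square$$

**Remarks.** Take $x^*=0$ and $\|w\|\ge\alpha$. If $l=1$ or $d=1$, the pair $(w,w')$ determines $x^*$, so Proposition 3 needs $l,d\ge2$. In every dimension $(w,w',c)$ determines $x^*$, so Proposition 4 needs $x^*\ne0$. Finally, $x^*$ is the only candidate for $(w,w')$ in the ball of radius (4). Any proof that covers every pair $(w,w')$ must therefore use candidates outside that ball.

## 6 Conclusion

One dormant unit proves the reconstruction hardness theorem of Nguyen et al. for a public generator, at every learning rate. A second unit extends the proof to an attacker who knows the discriminator before and after the step.

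**Limitations.** Like the theorem we reprove, our results concern one step of a two-layer linear discriminator in exact arithmetic. They do not cover an attacker who combines a long trajectory or has a prior on the weights or the data. The separate discussion of three private ReLU layers in [6] rests on quoted hardness-of-learning results and is not treated here.

**Future work.** It remains to determine how much ambiguity survives when the initialization distribution is known and the whole training trajectory is observed.

## References

[1] Borja Balle, Giovanni Cherubin, and Jamie Hayes. 2022. Reconstructing Training Data with Informed Adversaries. arXiv:2201.04845.

[2] Jonas Geiping, Hartmut Bauermeister, Hannah Dröge, and Michael Moeller. 2020. Inverting Gradients: How Easy Is It to Break Privacy in Federated Learning? *Advances in Neural Information Processing Systems* 33, 16937–16947.

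[3] Zhifeng Kong, Amrita Roy Chowdhury, and Kamalika Chaudhuri. 2023. Can Membership Inferencing be Refuted? arXiv:2303.03648.

[4] Rupert Mitchell et al. 2023. Self-Expanding Neural Networks. arXiv:2307.04526.

[5] Prateeti Mukherjee and Satya Lokam. 2023. On the Query Complexity of Training Data Reconstruction in Private Learning. arXiv:2303.16372.

[6] Truong Son Nguyen, Yi Ren, Guangyu Nie, and Ni Trieu. 2025. Achieving Data Reconstruction Hardness and Efficient Computation in Multiparty Minimax Training. *Proceedings on Privacy Enhancing Technologies* 2025(3), 44–60. https://doi.org/10.56553/popets-2025-0088

[7] Jorge Nocedal and Stephen J. Wright. 2006. *Numerical Optimization* (2nd ed.). Springer.

[8] Yehonatan Refael, Guy Smorodinsky, Ofir Lindenbaum, and Itay Safran. 2025. No Prior, No Leakage: Revisiting Reconstruction Attacks in Trained Neural Networks. arXiv:2509.21296.

[9] Yujie Shen, Zihan Wang, Jian Qian, and Qi Lei. 2026. Data Reconstruction: Identifiability and Optimization with Sample Splitting. arXiv:2602.08723.

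[10] Qinyou Wang. 2026. Dynamics of Hidden Learning Structure. arXiv:2610.29054.
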